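\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the Thouless--Anderson--Palmer equations\\
for the Ghatak--Sherrington model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Auffinger and Chen
\cite{AC} on the Thouless--Anderson--Palmer (TAP) equations for the
Ghatak--Sherrington model with spins in $\{0,\pm1,\dots,\pm S\}$. It consists
of one interpolation and one explicit Gaussian integral. It covers every
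$\beta<S^{-2}$ and gives a mean square error $O(1/N)$, uniformly in the crystal
field and the external field.
\end{abstract}

\section{Introduction and main results}

Fix an integer $S\ge1$ and let $\Sigma=\{0,\pm1,\dots,\pm S\}$. The
Ghatak--Sherrington (GS) model \cite{GS} has the Hamiltonian
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j\le N}g_{ij}\sigma_i\sigma_j
+D\sum_{i\le N}\sigma_i^2+h\sum_{i\le N}\sigma_i,\qquad \sigma\in\Sigma^N,
\]
with independent standard Gaussian couplings $g_{ij}$, inverse temperature
$\beta\ge0$, crystal field $D\in\R$ and external field $h\in\R$. We write $G_N$
for the probability measure proportional to $e^{H_N}$ and $\la\cdot\ra$ for its
average. Unlike in the Sherrington--Kirkpatrick (SK) model, $\sigma_i^2$ is not
constant, so both $\la\sigma_i\ra$ and $\la\sigma_i^2\ra$ have to be determined.

The TAP equations \cite{TAP} say that each spin behaves like an isolated spin
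in an effective field, equal to the mean field of the other spins minus the
Onsager correction. In the GS model the crystal field is shifted as well. The
equations for $S=1$ and $h=0$ were predicted in \cite{MS,Yokota}.

For the SK model at high temperature, the TAP equations were proved by
Talagrand \cite{Tal} with the cavity method, by Chatterjee \cite{Cha} with
Stein's method, and by Adhikari, Brennecke, von Soosten and Yau \cite{ABSY}
with stochastic calculus. W.-K.~Chen \cite{WKC} proved moment estimates of all
orders for the cavity and local fields. Auffinger and C.~X.~Chen \cite{AC}
extended Talagrand's argument to the GS model and obtained a mean square error
$O(N^{-1/2})$ for small $\beta$. Recently Y.~Chen and Fierro \cite{CF} found
the limiting law of the GS local field, by combining the method of \cite{WKC}
with the overlap estimates of Sheng and Wu \cite{SW}. Their theorem implies the
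TAP equations with error $O(1/N)$ for small $\beta$, with a constant that is
allowed to depend on $D$ and $h$. The purpose of this paper is to prove the
theorem of \cite{AC} from scratch by a simpler argument.

To state the results, associate with $(p,q)\in[0,S^2]^2$ the number
$\Delta=D+\frac{\beta^2}{2}(p-q)$ and, for $x\in\R$, the probability measure
\[
\pi_x(\gamma)\propto\exp\big(\gamma(\beta x+h)+\gamma^2\Delta\big),
\qquad\gamma\in\Sigma.
\]
Its first two moments are
\[
M_1(x)=\frac{\sum_{\gamma=1}^S2\gamma\sh[\gamma(\beta x+h)]e^{\gamma^2\Delta}}
{1+\sum_{\gamma=1}^S2\ch[\gamma(\beta x+h)]e^{\gamma^2\Delta}},\quad
M_2(x)=\frac{\sum_{\gamma=1}^S2\gamma^2\ch[\gamma(\beta x+h)]e^{\gamma^2\Delta}}
{1+\sum_{\gamma=1}^S2\ch[\gamma(\beta x+h)]e^{\gamma^2\Delta}}.
\]
With $X$ a standard Gaussian variable, the fixed point equations are
\begin{equation}\label{eq:pq}
p=\e\big[M_2(\sqrt q\,X)\big],\qquad q=\e\big[M_1(\sqrt q\,X)^2\big].
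\end{equation}
Both right-hand sides always lie in $[0,S^2]$, so no solution is lost by
restricting to $[0,S^2]^2$.

\begin{proposition}\label{prop:pq}
If $0\le\beta<S^{-2}$ and $D,h\in\R$, then \eqref{eq:pq} has exactly one
solution.
\end{proposition}

\begin{theorem}\label{thm:TAP}
Let $0<\hat\beta<S^{-2}$. There is a constant $K$, depending only on $S$ and
$\hat\beta$, such that for all $0\le\beta\le\hat\beta$, $D,h\in\R$ and $N\ge1$,
\[
\e\Big[\big(\la\sigma_N\ra-M_1(\xi_N)\big)^2\Big]\le\frac KN,\qquad
\e\Big[\big(\la\sigma_N^2\ra-M_2(\xi_N)\big)^2\Big]\le\frac KN,
\]
where $(p,q)$ solves \eqref{eq:pq} and
\[
\xi_N=\frac1{\sqrt N}\sum_{i<N}g_{iN}\la\sigma_i\ra-\beta(p-q)\la\sigma_N\ra.
\]
\end{theorem}

This contains \cite[Theorem 1]{AC}, which asserts the bound $K/\sqrt N$ for
some $\hat\beta>0$ and for $h\ge0$.\footnote{The factor $1/\sqrt N$ in $\xi_N$
is missing from the displayed statement in the arXiv version of \cite{AC}. This
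is a misprint: the factor is present in the introduction and in the proof there.}
As $D\to\infty$ the model reduces to the SK model at inverse temperature
$\beta S^2$, so our range corresponds to the classical range $\beta<1$.

The proof has two steps. In Section~\ref{sec:overlap} we show that the overlap
and the self-overlap of the first $N-1$ spins concentrate. We use the quadratic
replica coupling of Guerra and Toninelli \cite{GT}, in the form that Kusuoka
and Nakajima \cite{KN} gave it for the SK model in their refinement of
Lata\l a's argument \cite[Section 1.4]{Tal}. Our modification is to couple the
whole $2\times2$ overlap matrix, which treats both overlaps at once. The
deterministic term in the interpolation is the one used at a single site in
\cite{AC}.

In Section~\ref{sec:TAP} we express both the law of $\sigma_N$ and the field
$\xi_N$ through the log-Laplace transform of the cavity field. If this function
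were quadratic with second derivative $p-q$, the TAP equations would be exact.
This is the cavity picture of \cite[Chapter V]{MPV}. We bound the derivative of
the remainder by computing one second moment explicitly. The centered overlaps
$T_{l,l'}$ that arise, and the use of the fact that $T_{1,2}$ has mean zero,
come from \cite[Section 1.7]{Tal}. This computation replaces the central limit
theorem for the cavity field, which takes a second interpolation, and the
estimates on ratios of Gibbs averages in \cite{AC,CF}.

Neither step needs any regularity of \eqref{eq:pq}. We keep the same
$(\beta,p,q)$ when a spin is removed, so there is no second fixed point to
compare with the first, as there is in \cite{AC,CF}. Uniqueness needs no
contraction estimate either: in Section~\ref{sec:pq} we read
Proposition~\ref{prop:pq} off the concentration of the overlaps. Beyond
elementary inequalities, we use only Gaussian integration by parts, Hoeffding's
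lemma and Brouwer's fixed point theorem.

\section{Concentration of overlaps}\label{sec:overlap}

In this section and the next, $\beta\le\hat\beta<S^{-2}$ and $(p,q)$ is
\emph{any} solution of \eqref{eq:pq}. The letter $K$ denotes constants that
depend only on $S$ and $\hat\beta$.

Let $\la\cdot\ra_-$ be the Gibbs average on $\Sigma^{N-1}$ for the Hamiltonian
$\rho\mapsto H_N(\rho,0)$. For configurations $\rho^1,\rho^2,\dots$ in
$\Sigma^{N-1}$ put
\[
R_{l,l'}=\frac1N\sum_{i<N}\rho_i^l\rho_i^{l'},\qquad
Q_{l,l}=R_{l,l}-p,\qquad Q_{l,l'}=R_{l,l'}-q\quad(l\ne l').
\]
Inside a Gibbs average these configurations are independent replicas, unless
stated otherwise. Let $Q$ be the matrix $(Q_{l,l'})_{l,l'\le2}$. We use the
Euclidean norm and scalar product on matrices, so that
$|Q|^2=Q_{1,1}^2+2Q_{1,2}^2+Q_{2,2}^2$.

\begin{proposition}\label{prop:overlap}
For all $N\ge1$ we have $\e\la|Q|^2\ra_-\le K/N$.
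\end{proposition}

Take independent standard Gaussian variables $z_i$, independent of the
couplings, and set
\[
U(\rho)=\frac\beta{\sqrt N}\sum_{i<j<N}g_{ij}\rho_i\rho_j,\qquad
V(\rho)=\beta\sqrt q\sum_{i<N}z_i\rho_i,\qquad
y(\rho)=\frac{\beta^2}2(p-q)\sum_{i<N}\rho_i^2.
\]
For $0\le t\le1$ let $\la\cdot\ra_t$ be the Gibbs average for
\[
\mathcal H_t(\rho)=\sqrt t\,U(\rho)+\sqrt{1-t}\,V(\rho)+(1-t)y(\rho)
+\sum_{i<N}(D\rho_i^2+h\rho_i).
\]
Thus $\la\cdot\ra_1=\la\cdot\ra_-$, while under $\la\cdot\ra_0$ the spins are
independent with laws $\pi_{\sqrt q z_i}$. For $\lambda>0$ we study
\begin{equation}\label{eq:psi}
\psi(t,\lambda):=\e\log\big\la e^{\lambda N|Q|^2}\big\ra_t
\ \ge\ \lambda N\,\e\la|Q|^2\ra_t,
\end{equation}
where the inequality is Jensen's. Put $b=\beta^2/4$ and
$\lambda_0=(\hat\beta^2+S^{-4})/8$, so that
$b\le\hat\beta^2/4<\lambda_0<S^{-4}/4$.

\begin{lemma}\label{lem:start}
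We have $\psi(0,\lambda_0)\le K$.
\end{lemma}

\begin{proof}
Under $\e\la\cdot\ra_0$ the column vectors
$\tau_i=(\rho_i^1,\rho_i^2)^{\mathsf T}$ are i.i.d. Equations \eqref{eq:pq} say
that $\tau_i\tau_i^{\mathsf T}$ has mean
$P=\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$. Moreover,
\[
NQ=\sum_{i<N}(\tau_i\tau_i^{\mathsf T}-P)-P,\qquad |P|\le2S^2.
\]
For $\tau,\eta\in[-S,S]^2$ we have
$|\tau\tau^{\mathsf T}-\eta\eta^{\mathsf T}|^2
=|\tau|^4+|\eta|^4-2(\tau\cdot\eta)^2\le8S^4$. Hence, for a fixed $2\times2$
matrix $\Gamma$, the variable $\Gamma\cdot\tau_i\tau_i^{\mathsf T}$ stays in an
interval of length $\sqrt8S^2|\Gamma|$. Hoeffding's lemma \cite{Hoe} states
that $\e e^Y\le e^{L^2/8}$ if $Y$ is centered and stays in an interval of
length $L$. Applying it at each site gives
\[
\e\big\la\exp\big(\sqrt{2\lambda_0N}\,\Gamma\cdot Q\big)\big\ra_0
\le\exp\big(2\lambda_0S^4|\Gamma|^2+2|\Gamma|\big).
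\]
Now average over $\Gamma$ with independent standard Gaussian entries. The left
side becomes $\e\la e^{\lambda_0N|Q|^2}\ra_0$, which is at least
$e^{\psi(0,\lambda_0)}$ by Jensen's inequality. The right side becomes a finite
constant $K$, because $2\lambda_0S^4<1/2$.
\end{proof}

\begin{lemma}\label{lem:derivative}
For $0<t<1$ and $\lambda>0$ we have
$\partial_t\psi\le b\,\partial_\lambda\psi+b\psi/\lambda+2$.
\end{lemma}

\begin{proof}
Write $\psi(t,\lambda)=F(t,\lambda)-F(t,0)$, where
\[
F(t,\lambda)=\e\log\sum_{\rho^1,\rho^2}
\exp\big(\mathcal H_t(\rho^1)+\mathcal H_t(\rho^2)+\lambda N|Q|^2\big).
\]
Let $\la\cdot\ra_{t,\lambda}$ be the average over two independent pairs
$(\rho^1,\rho^2)$ and $(\rho^3,\rho^4)$, each drawn with the weights in this
sum. Then $\partial_\lambda\psi=N\e\la|Q|^2\ra_{t,\lambda}$. For fixed
configurations let
$C_{l,l'}=\frac12\e[U(\rho^l)U(\rho^{l'})-V(\rho^l)V(\rho^{l'})]$. Gaussian
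integration by parts gives
\[
\partial_tF=\e\Big\la\sum_{l,l'\in\{1,2\}}C_{l,l'}
-\sum_{l\in\{1,2\},\,l'\in\{3,4\}}C_{l,l'}
-y(\rho^1)-y(\rho^2)\Big\ra_{t,\lambda}.
\]
Here $y(\rho^l)=2bN(p-q)R_{l,l}$ and
\[
C_{l,l'}=bN(R_{l,l'}^2-2qR_{l,l'})-d_{l,l'},\qquad
d_{l,l'}=\frac bN\sum_{i<N}(\rho_i^l\rho_i^{l'})^2\in[0,\tfrac14].
\]
Completing the squares,
\[
C_{l,l}-y(\rho^l)=bN(Q_{l,l}^2-p^2)-d_{l,l},\qquad
C_{l,l'}=bN(Q_{l,l'}^2-q^2)-d_{l,l'}\quad(l\ne l').
\]
By the symmetry within each pair, it follows that
\[
\partial_tF=bN\,\e\big\la|Q|^2-4Q_{1,3}^2\big\ra_{t,\lambda}+c+\theta(t,\lambda),
\qquad c=2bN(q^2-p^2),\quad|\theta|\le1.
\]
Dropping $-4Q_{1,3}^2$ gives
$\partial_tF(t,\lambda)\le b\,\partial_\lambda\psi+c+1$. At $\lambda=0$ the
four replicas are independent, so $Q_{1,3}$ may be replaced by $Q_{1,2}$. Since
$4Q_{1,2}^2\le2|Q|^2$, we get from \eqref{eq:psi} that
\[
\partial_tF(t,0)\ge-bN\,\e\la|Q|^2\ra_t+c-1\ge-b\psi(t,\lambda)/\lambda+c-1.
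\]
Subtracting the two bounds proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:overlap}]
Let $\lambda_t=\lambda_0-bt$. By Lemma~\ref{lem:derivative},
\[
\frac d{dt}\big[\lambda_t\psi(t,\lambda_t)\big]
=-b\psi+\lambda_t(\partial_t\psi-b\,\partial_\lambda\psi)\le2\lambda_t\le1.
\]
Integrate over $[0,1]$, and use \eqref{eq:psi} and Lemma~\ref{lem:start}:
\[
\lambda_1^2N\,\e\la|Q|^2\ra_-\le\lambda_1\psi(1,\lambda_1)
\le\lambda_0\psi(0,\lambda_0)+1\le K.
\]
This is the claim, since $\lambda_1\ge(S^{-4}-\hat\beta^2)/8>0$.
\end{proof}

\section{TAP equations for the Ghatak--Sherrington model}\label{sec:TAP}

The last spin interacts with the others through the cavity field
$\ell(\rho)=N^{-1/2}\sum_{i<N}g_{iN}\rho_i$:
\begin{equation}\label{eq:cavity}
H_N(\rho,\gamma)=H_N(\rho,0)+\beta\gamma\,\ell(\rho)+D\gamma^2+h\gamma.
\end{equation}
Put $a=\la\ell\ra_-$ and $v=p-q$, and define a smooth random function $r$, with
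$r(0)=0$, by
\begin{equation}\label{eq:r}
\log\la e^{s\ell}\ra_-=as+\frac{vs^2}2+r(s).
\end{equation}

\begin{lemma}\label{lem:r}
For $|s|\le1$ we have $\e[r'(s)^2]\le K/N$.
\end{lemma}

\begin{proof}
For $l,l'\in\{1,2\}$ let
\[
T_{l,l'}=\frac1N\sum_{i<N}\big(\rho_i^l-\la\rho_i\ra_-\big)
\big(\rho_i^{l'}-\la\rho_i\ra_-\big)-v\mathbf 1_{\{l=l'\}}.
\]
Then $|T_{l,l'}|\le5S^2$ and $\la T_{1,2}\ra_-=0$. Also, $T_{l,l'}$ is the
average of $Q_{l,l'}-Q_{l,3}-Q_{l',4}+Q_{3,4}$ over $\rho^3$ and $\rho^4$. So
Jensen's inequality and Proposition~\ref{prop:overlap} give
$\e\la T_{l,l'}^2\ra_-\le K/N$.

Let $W(s)=e^{r(s)}=\la e^{s(\ell-a)-vs^2/2}\ra_-$. By Jensen's inequality
$W(s)\ge e^{-vs^2/2}\ge e^{-S^2/2}$, so $|r'(s)|\le K|W'(s)|$. The measure
$\la\cdot\ra_-$ does not depend on $(g_{iN})_{i<N}$, and $\ell-a$ is linear in
these variables. Writing $\e_g$ for the expectation over them, we therefore have
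\[
\e_g[W(s)W(s')]=\Big\la\exp\Big(\frac{s^2}2T_{1,1}+ss'T_{1,2}
+\frac{s'^2}2T_{2,2}\Big)\Big\ra_-.
\]
Since $W$ is a finite sum of exponentials of Gaussian variables, we may
differentiate under $\e_g$. Apply $\partial_s\partial_{s'}$ and set $s'=s$.
With $A=\frac{s^2}2(T_{1,1}+2T_{1,2}+T_{2,2})$, this gives
\[
\e_g[W'(s)^2]=\big\la T_{1,2}\,e^A
+s^2(T_{1,1}+T_{1,2})(T_{2,2}+T_{1,2})\,e^A\big\ra_-.
\]
As $\la T_{1,2}\ra_-=0$, the first term may be replaced by $T_{1,2}(e^A-1)$. As
$|A|\le10S^2$, we have $e^A\le K$ and $|e^A-1|\le K|A|$. Hence
$\e_g[W'(s)^2]\le K\la T_{1,1}^2+T_{1,2}^2+T_{2,2}^2\ra_-$, and taking
expectations finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:TAP}]
By \eqref{eq:cavity} and the derivative of \eqref{eq:r}, the mean of $\ell$
under $G_N$ given $\sigma_N=\gamma$ is
\[
\frac{\la\ell e^{\beta\gamma\ell}\ra_-}{\la e^{\beta\gamma\ell}\ra_-}
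=a+\beta v\gamma+r'(\beta\gamma).
\]
Averaging over $\sigma_N$ turns the middle term into the Onsager correction:
\begin{equation}\label{eq:xi}
\xi_N=\la\ell\ra-\beta v\la\sigma_N\ra=a+\la r'(\beta\sigma_N)\ra.
\end{equation}
Next, \eqref{eq:cavity}, \eqref{eq:r} and \eqref{eq:xi} show that, as functions
of $\gamma$,
\[
G_N(\sigma_N=\gamma)\ \propto\ e^{D\gamma^2+h\gamma}\la e^{\beta\gamma\ell}\ra_-
\ \propto\ \pi_a(\gamma)e^{r(\beta\gamma)}
\ \propto\ \pi_{\xi_N}(\gamma)e^{u(\gamma)},
\]
where $u(\gamma)=r(\beta\gamma)-\beta\gamma\la r'(\beta\sigma_N)\ra$. Since
$r(0)=0$ and $\beta S\le1$,
\[
\|u\|_\infty\le\int_{-1}^1|r'(s)|\,ds+\sum_{\gamma\in\Sigma}|r'(\beta\gamma)|.
\]
Lemma~\ref{lem:r} and the Cauchy--Schwarz inequality now give
$\e\|u\|_\infty^2\le K/N$.

Finally, let $k\in\{1,2\}$, and consider the mean of $\gamma^k$ under the
probability measure proportional to $\pi_{\xi_N}e^{tu}$. It equals $M_k(\xi_N)$
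at $t=0$ and $\la\sigma_N^k\ra$ at $t=1$. Its derivative in $t$ is the
covariance of $\gamma^k$ and $u$, which is at most $S^k\|u\|_\infty$ in
absolute value. Thus
\[
\big|\la\sigma_N^k\ra-M_k(\xi_N)\big|\le S^k\|u\|_\infty,
\]
and both bounds of the theorem follow.
\end{proof}

\section{Proof of Proposition \ref{prop:pq}}\label{sec:pq}

\begin{proof}
By dominated convergence, the right-hand sides of \eqref{eq:pq} define a
continuous map of the square $[0,S^2]^2$ into itself. By Brouwer's theorem this
map has a fixed point. Choose $\hat\beta\in(\beta,S^{-2})$.
Proposition~\ref{prop:overlap} was proved for an arbitrary solution $(p,q)$, so
every solution satisfies
\[
p=\lim_{N\to\infty}\e\la R_{1,1}\ra_-,\qquad
q=\lim_{N\to\infty}\e\la R_{1,2}\ra_-.
\]
The measure $\la\cdot\ra_-$ is defined without reference to $(p,q)$. Hence the
solution is unique.
\end{proof}

\end{document}
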